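# The Asymptotically Exact Load of Selfish Coded Caching Under Linear Placement for Large Groups With Regular, Weakly Overlapping Demand Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In selfish coded caching, each user requests from its own file demand set (FDS) and stores information only about that set. Brunero and Elia showed that this restriction can cost an unbounded factor when the placement is uncoded. What is the optimal load when the caches may be coded? Suppose that the library has $N$ files, that each FDS has $n$ files, and that each cache holds $\mu n$ files. For every FDS structure, we give a selfish XOR scheme with load at most $yN/n$, where $(1-e^{-y})/y=\mu$. Our main result is a matching converse for selfish linear placement and arbitrary delivery. It applies whenever all files lie in the same number $\alpha\ge2$ of FDSs, in the limit where each FDS is shared by many users and any two FDSs share a vanishing fraction of their files. In this limit, the optimal load is $1-e^{-y}$ times that of the unselfish Maddah-Ali–Niesen scheme, and nonlinear selfish placement can gain less than a further factor of $1.6$. Finally, for the worst FDS structure with unboundedly many users, no scheme with linear placement and linear delivery, selfish or not, improves on ours by more than a factor of $N/(N-n+1)$.

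## I. Introduction

The coded caching scheme of Maddah-Ali and Niesen (MAN) [1] serves many users with one transmission. Each user cancels the packets meant for the others, and to do so it stores part of every file. This scheme, with the refinement of [2], is optimal under uncoded placement [2], [3], and it is within a factor of about 2 of optimal in general [4]. In practice, however, a user cares about a small part of the library and may be unwilling to store the rest.

### A. Heterogeneous Interests and Selfish Placement

Chang and Wang [5] found a two-user instance in which selfish caching is strictly suboptimal. Brunero and Elia [6], [7] then considered $K$ users and a library with one class of files for every set of $\alpha$ users. They proved that, if each user can store a fraction $\mu$ of its FDS, then every selfish *uncoded* placement has load at least $(K-\alpha)(1-\mu)$. For fixed $\alpha/K<1$ and $0<\mu<1$, this grows linearly in $K$, while the MAN load stays bounded. Models in which groups of users share a profile were introduced in [8], and one such model was characterized within a factor of 2 in [9], again under uncoded placement.

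These works leave open the optimal selfish load of a large system when coded placement is allowed.

### B. Main Contributions

We determine this load asymptotically under linear placement, for regular FDS structures with large groups and small overlaps (Theorems 1 and 2). After normalization, the answer is a single curve that does not depend on $\alpha\ge2$ or on how the FDSs are arranged. It lies strictly below the MAN load at every nontrivial cache size. In the same regime we also bound the gain from nonlinear placement (Theorem 3).

We then drop the selfishness constraint. Among linear schemes, ours is minimax optimal up to a factor that tends to 1 as $n/N\to0$ (Theorem 4).

The scheme works for every group size, including the one-user groups of [6]. The converses require large groups.

The scheme is that of [2] with the roles of caches and transmissions exchanged. Such an exchange appears in [10] for private caching with two users and two files, and virtual users indexed by user–file pairs appear in [11]. Coded caches with single-file transmissions were used in [12], [13], and a similar decoding identity underlies determinant codes [14]. The converses use the sequential decoding argument of [4], Shearer's inequality [15], filtrations of Harder–Narasimhan type [16], and uncrossing of subspaces (see, e.g., [17]). The main new steps are a way of charging the broadcast to the groups and a logarithmic potential for the caches.

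### C. Paper Outline

Section II describes the model. Section III states the results, proves them, and ends with an example. Section IV concludes.

### D. Notation

We write $[n]=\{1,\dots,n\}$, $[a:b]=\{a,\dots,b\}$, $z_+=\max(z,0)$ and $W_{\mathcal S}=(W_j)_{j\in\mathcal S}$. Adding or removing an element of a set is written $\mathcal T+\omega$ or $\mathcal T-\omega$. For subspaces, $\dim(Y|V)=\dim(Y+V)-\dim V$. A function $\phi$ on subspaces is *submodular* if $\phi(U)+\phi(V)\ge\phi(U+V)+\phi(U\cap V)$.

## II. System Model

A server holds $N$ independent files $W_1,\dots,W_N$, each uniform on $\mathbb F^B$ for a finite field $\mathbb F$. There are $K$ groups of $G$ users. The users of group $k$ share the FDS $\mathcal F_k\subseteq[N]$, with $|\mathcal F_k|=n$.

Each user $u$ first stores a function $Z_u$ of the library, of size at most $M$ files. It then requests a file $d_u$ from its FDS. The server broadcasts a message $X_{\mathbf d}$ of size at most $R$ files, and user $u$ must recover $W_{d_u}$ from $(Z_u,X_{\mathbf d},\mathbf d)$. We set
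$$\delta=n/N,\qquad \mu=M/n\in(0,1).$$

**Definition 1 (Regular FDS Structure).** An FDS structure is *$\alpha$-regular* if every file lies in exactly $\alpha$ of the sets $\mathcal F_k$, so that $\delta=\alpha/K$. Its *overlap* is
$$\theta=\max_{k\ne k'}|\mathcal F_k\cap\mathcal F_{k'}|/n .$$

**Example 1.** The symmetric $(K,\alpha,F)$ structure of [6] has $F$ files for every $\alpha$-subset of $[K]$. It is $\alpha$-regular with $\theta=(\alpha-1)/(K-1)$. The lines of a projective plane of order $n-1$ form an $n$-regular structure with $\theta=1/n$.

**Definition 2 (Selfish and Linear Placement).** A placement is *selfish* if $Z_u$ is a function of $W_{\mathcal F_k}$ for every user $u$ of every group $k$. It is *linear* if every $Z_u$ is an $\mathbb F$-linear function of the library. Linear delivery is defined likewise.

Let $R^\star_{\rm s}$ be the infimum of $R$ over all selfish schemes, and $R^\star_{\rm s,l}$ the infimum over those with linear placement. In both cases $\mathbb F$, $B$ and the delivery are unrestricted.

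Let $E_j$ be the space of linear forms in $W_j$, and let $E_{\mathcal S}=\bigoplus_{j\in\mathcal S}E_j$. We identify a subspace $V$ with the values of its forms. Entropies and dimensions are measured in files, so $\dim E_j=1$ and $H(V)=\dim V$.

## III. Main Results

Define $x\in(0,1)$ and $y=y(\mu)>0$ by
$$\sum_{l=1}^n(1-x)^l=M,\qquad \frac{1-e^{-y}}{y}=\mu. \tag{1}$$

**Theorem 1.** *For every FDS structure and every $G\ge1$, selfish schemes with binary linear placement and delivery approach the load $Nx$. Hence $R^\star_{\rm s,l}\le Nx\le y/\delta$.*

The main result is the matching converse.

**Theorem 2.** *For every $\mu\in(0,1)$ and $\varepsilon>0$ there are $\theta_0>0$ and $G_0$, depending only on $\mu$ and $\varepsilon$, with the following property. Every $\alpha$-regular FDS structure with $\alpha\ge2$, $\theta\le\theta_0$ and $G\ge G_0$ satisfies*
$$y(\mu)-\varepsilon\ \le\ \delta R^\star_{\rm s,l}\ \le\ y(\mu).$$

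**Corollary 2.1.** *Fix $\mu$. For regular structures with $\alpha\ge2$, as $\theta\to0$ and $G\to\infty$,*
$$R^\star_{\rm s,l}/R_{\rm MAN}\to1-e^{-y}<1 .$$

*Proof.* We have $R_{\rm MAN}=(KG-t)/(t+1)$ with $t=G\alpha\mu\to\infty$, interpolated between integer values of $t$. Counting overlaps gives $\theta\ge(\alpha-1)/(K-1)\ge\delta/2$, so $\delta\to0$. Thus $\delta R_{\rm MAN}\to1/\mu$, and $\mu y=1-e^{-y}$. ∎

The next theorem removes the linearity assumption.

**Theorem 3.** *Fix $\mu$. For regular structures with $\alpha\ge2$, as $\theta\to0$ and $G\to\infty$,*
$$\liminf\ \delta R^\star_{\rm s}\ \ge\ \underline y(\mu):=2\sum_{t\ge1}(1-t\mu)_+ .$$
*Moreover $y<1.6\,\underline y$ and $y<\underline y+1$, and $y/\underline y\to1$ as $\mu\to0$ and as $\mu\to1$.*

The last theorem removes the selfishness assumption. In the *complete* structure, every $n$-subset of $[N]$ is the FDS of one group. As $G\to\infty$, it contains every structure with the same $N$ and $n$, so it is the worst case.

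**Theorem 4.** *Fix $N$, $n$ and $M$. For the complete structure, every scheme with linear placement and linear delivery, selfish or not, has*
$$R\ge(N-n+1)\,x-o(1)\qquad\text{as }G\to\infty .$$

We will use two elementary facts. First, let $\phi$ be a submodular set function with $\phi(\emptyset)=0$. If a random set $\mathcal B\subseteq\mathcal S$ contains each element with probability $p$, then
$$\mathbb E\,\phi(\mathcal B)\ge p\,\phi(\mathcal S). \tag{2}$$
This is Shearer's inequality, and it follows by comparing marginal values in a fixed order. Second, if $\phi$ is submodular on subspaces and $V\subseteq V'$, then
$$\phi\big((V+Y)\cap V'\big)-\phi(V+Y)\le\phi(V')-\phi(V'+Y). \tag{3}$$

### A. Proof of Theorem 1

Let $\Omega$ consist of all pairs $(u,j)$ with $j$ in the FDS of $u$, together with any number of dummy elements. Put $L=|\Omega|$ and $p=\lceil xL\rceil$. Split each file into $\binom Lp$ packets $W_{j,\mathcal T}$, indexed by the $p$-subsets of $\Omega$.

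*1) Placement:* For every $(p+1)$-subset $\mathcal P$ of $\Omega$, let
$$Z_{u,\mathcal P}=\bigoplus_{j:\,(u,j)\in\mathcal P}W_{j,\mathcal P-(u,j)} .$$
User $u$ stores the nonempty sums, so the placement is selfish. Classifying $\mathcal P$ by the first of the $n$ pairs of $u$ that it contains, we find that their number is
$$\sum_{l=1}^n\binom{L-l}{p}\le\binom Lp\sum_{l=1}^n(1-p/L)^l\le M\binom Lp .$$

*2) Delivery:* Let $\mathcal D$ be the set of all pairs $(u,d_u)$. For every file $j$ and every $(p-1)$-subset $\mathcal Q$, let
$$X_{j,\mathcal Q}=\bigoplus_{\omega\in\mathcal D\setminus\mathcal Q}W_{j,\mathcal Q+\omega}.$$
Fix $\omega_0\in\mathcal D$ and send the symbols with $\omega_0\notin\mathcal Q$. The load is $Np/L$, which tends to $Nx$ as $L\to\infty$.

For every $(p-2)$-subset $\mathcal Q'\not\ni\omega_0$, we have $\bigoplus_{\omega\in\mathcal D\setminus\mathcal Q'}X_{j,\mathcal Q'+\omega}=0$, because each packet occurs twice. Hence the users can compute the symbols that were not sent.

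*3) Decoding:* For every $\mathcal T$,
$$W_{d_u,\mathcal T}=\bigoplus_{\omega\in\mathcal D\setminus\mathcal T}Z_{u,\mathcal T+\omega}\ \oplus\bigoplus_{j:\,(u,j)\in\mathcal T}X_{j,\mathcal T-(u,j)} .$$
Indeed, each packet $W_{j,\mathcal T+\omega-(u,j)}$ with $\omega\in\mathcal D\setminus\mathcal T$ and $(u,j)\in\mathcal T$ occurs once in each sum. The only other term is $W_{d_u,\mathcal T}$. It occurs in the first sum if $(u,d_u)\notin\mathcal T$, and in the second otherwise.

Finally, $M\le\int_0^ne^{-xz}dz$ gives $\mu\le(1-e^{-nx})/(nx)$, so $nx\le y$. ∎

### B. Main Proof

We prove the lower bound of Theorem 2. Consider a sequence of regular structures with $\alpha\ge2$, $\theta\to0$ and $G\to\infty$, each with a selfish scheme of load $R$. Since $\alpha\ge2$, we have $n\ge1/\theta\to\infty$. We must show that $\liminf\delta R\ge y$, and we may assume that $\delta R\le y$. All $o(\cdot)$ terms refer to this sequence and are uniform over the sets of files involved.

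The plan is to reveal the FDSs in random order and to watch one group as its files are revealed by the others. At each stage, we bound the information that the broadcast must still carry about that group's remaining files. Steps 1 and 2 do not use linearity.

#### 1) Charging the Broadcast to the Groups

Let all users request independently and uniformly from their FDSs. For $\mathcal S\subseteq\mathcal F_k$, put
$$f_{k,\mathbf d}(\mathcal S)=I(X_{\mathbf d};W_{\mathcal S}\mid W_{\mathcal F_k\setminus\mathcal S}),\qquad f_k=\mathbb E_{\mathbf d}\,f_{k,\mathbf d}.$$
The function $f_k$ is nondecreasing and vanishes at $\emptyset$. It is submodular, because $H(X_{\mathbf d}|W_{\mathcal A})=H(X_{\mathbf d},W_{\mathcal A})-|\mathcal A|$ is submodular in $\mathcal A$.

Let $\beta=1/(\alpha-1)\le1$. Give the groups independent labels $\sigma_k\in[0,1]$ with $\Pr[\sigma_k\le s]=s^\beta$, and define
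$$\mathcal S_k(s)=\mathcal F_k\setminus\bigcup_{k'\ne k:\ \sigma_{k'}>s}\mathcal F_{k'},\qquad r_k(s)=\mathbb E\,f_k(\mathcal S_k(s)).$$
Each file of $\mathcal F_k$ lies in $\alpha-1$ other FDSs, so it belongs to $\mathcal S_k(s)$ with probability $s$. For the same reason, conditioning on the labels that exceed $s$ gives the following property.

**Thinning.** Given $\mathcal S_k(s)$, each of its files belongs to $\mathcal S_k(s')$ with probability $s'/s$, for $s'\le s$.

Choose the group that minimizes $J=2\int_0^1r_k(s)\,ds$, and drop the index $k$. For a fixed integer $m$, put $\mathcal S_i=\mathcal S(i/m)$ and $\mathcal B_i=\mathcal S_i\setminus\mathcal S_{i-1}$. Then $\mathcal S_m=\mathcal F$, and $\mathcal S_0=\emptyset$ almost surely.

**Lemma 1.** *The function $r(s)$ is nondecreasing, $r(s)/s$ is nonincreasing, and $r(1)\le J\le\delta R$. For $i\in[m]$,*
$$\mathbb E\big[|\mathcal B_i|\,f(\mathcal S_i)\big]\le\frac nm\,r(i/m)+o(n). \tag{4}$$

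*Proof.* The monotonicity claims hold for every group, the second by thinning and (2). In particular $r(s)\ge s\,r(1)$, so $r(1)\le J$.

Reveal the FDSs in decreasing order of their labels. The new files at group $k$ form the set $\mathcal S_k(\sigma_k)$. Apply the chain rule to $I(X_{\mathbf d};W_{[N]})\le R$. In the term of group $k$, drop the conditioning on files outside $\mathcal F_k$. Since the files are independent, this can only decrease the term. Therefore
$$R\ge\sum_k\int_0^1r_k(s)\,\beta s^{\beta-1}ds=\frac1\alpha\sum_k\int_0^1\frac{r_k(s)}s\,(1+\beta)s^\beta ds\ge\frac1\alpha\sum_k\int_0^1\frac{r_k(s)}s\,2s\,ds .$$
The last step holds because $r_k(s)/s$ is nonincreasing and the two distribution functions satisfy $s^{1+\beta}\ge s^2$. Hence $R\ge KJ/\alpha=J/\delta$.

Suppose that two files of $\mathcal F$, possibly equal, lie together in $c$ other FDSs. Their indicators of membership in $\mathcal S(s)$ have covariance $s^{2-c\beta}-s^2$. By convexity in $c\beta\in[0,1]$, this is at most $c\beta$. Thus
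$$\operatorname{Var}|\mathcal S(s)|\le\beta\sum_{k'\neq k}|\mathcal F\cap\mathcal F_{k'}|^2\le\theta n^2 .$$
By thinning, the left side of (4) equals $\frac1i\mathbb E[|\mathcal S_i|f(\mathcal S_i)]$. Since $0\le f\le r(1)\le y$, it is at most $\frac nm r(i/m)+yn\sqrt\theta$. ∎

#### 2) Sampling the Users

Fix $\emptyset\ne\mathcal B\subseteq\mathcal S\subseteq\mathcal F$ and put $b=|\mathcal B|$. For a fixed $g$, let $(u_1,j_1),\dots,(u_g,j_g)$ be independent uniform pairs, each consisting of a user of the chosen group and a file of $\mathcal B$.

**Lemma 2.** *Let $\Lambda\in[0,g]$ be a function of these pairs. Suppose that $f_{\mathbf d}(\mathcal S)\ge\Lambda$ whenever $d_{u_l}=j_l$ for all $l$. Then $b f(\mathcal S)\ge b\,\mathbb E\Lambda-o(n)$.*

*Proof.* If $b\le n/\sqrt G$, then $b\,\mathbb E\Lambda=o(n)$. Otherwise, the number of users of the group that request from $\mathcal B$ is binomial with mean at least $\sqrt G$. It is therefore at least $g$ with probability $1-o(1)$. On this event, select $g$ of these users at random, in random order. They form a uniform tuple of distinct users, with independent uniform requests in $\mathcal B$. This law is within total variation distance $g^2/G$ of the law of the independent pairs. ∎

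#### 3) Constructing the Decoding Bound

From now on the placement is linear. Let $Z_u^{\mathcal S}$ be the coordinate projection of $Z_u\subseteq E_{\mathcal F}$ onto $E_{\mathcal S}$. For $q>0$, define
$$\Gamma_{\mathcal S}(q)=\min_{V\subseteq E_{\mathcal S}}\Big\{\frac{\dim V}q+\mathbb E_u\dim(Z_u^{\mathcal S}|V)\Big\}, \tag{5}$$
where $u$ is uniform in the group. Let $V(q)$ be a minimizer. There are finitely many subspaces, so we may take $V(q)$ piecewise constant. Since $\dim(Z|V)\ge\dim Z-\dim V$, we may take $V(q)=0$ for $q\le1$. Put
$$a(q)=\mathbb E_u\dim\big(E_{\mathcal B}\,\big|\,V(q)+Z^{\mathcal S}_u\big).$$

**Lemma 3.** *For every fixed $Q\ge1$ and all $\mathcal B\subseteq\mathcal S\subseteq\mathcal F$,*
$$b\,f(\mathcal S)\ge\int_0^Qa(q)\,dq-o(n).$$

*Proof.* We may assume that $\mathcal B\neq\emptyset$. Fix $\eta\in(0,1)$ and an integer $T\ge1$. Put $T'=(1-\eta)T$ and $g=\lceil QT'\rceil$. Sample $g$ pairs as above, and let $Y_l=Z^{\mathcal S}_{u_l}+E_{j_l}$.

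We insert these subspaces one at a time into a chain. Start with $V_t^0=E_{\mathcal S}$ for integers $t\le0$ and $V_t^0=0$ for $t\ge1$, and set
$$V_t^l=(V_t^{l-1}+Y_l)\cap V_{t-1}^{l-1}.$$
Then $V_t^l\subseteq V_{t-1}^l$, and $V_t^l=0$ for $t>l$. For coordinate subspaces, $V_t^l$ would consist of the coordinates that lie in at least $t$ of $Y_1,\dots,Y_l$.

*Each insertion uses up broadcast information.* Suppose that $d_{u_l}=j_l$ for all $l$, and put
$$\xi(V)=I(X_{\mathbf d};W_{\mathcal S}\mid V,W_{\mathcal F\setminus\mathcal S})=H(X_{\mathbf d},V\mid W_{\mathcal F\setminus\mathcal S})-\dim V-H(X_{\mathbf d}\mid W_{\mathcal F}).$$
This function is nonnegative, nonincreasing and submodular, with $\xi(0)=f_{\mathbf d}(\mathcal S)$ and $\xi(E_{\mathcal S})=0$. By selfishness, $Z_u^{\mathcal S}$ and $W_{\mathcal F\setminus\mathcal S}$ determine $Z_u$. Since user $u_l$ decodes $W_{j_l}$,
$$\xi(V)\ge\xi(V+Z_{u_l}^{\mathcal S})=\dim(E_{j_l}|V+Z^{\mathcal S}_{u_l})+\xi(V+Y_l).$$
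Sum (3) over $t\in[T]$, and then use this inequality at $V=V_T^{l-1}$. We obtain
$$\sum_{t=1}^T\xi(V_t^l)\le\sum_{t=1}^{T-1}\xi(V_t^{l-1})+\xi(V_T^{l-1}+Y_l)\le\sum_{t=1}^T\xi(V_t^{l-1})-\dim(E_{j_l}|V_T^{l-1}+Z^{\mathcal S}_{u_l}).$$
Summing over $l$ gives
$$f_{\mathbf d}(\mathcal S)\ge\Lambda:=\frac1T\sum_{l=1}^g\dim(E_{j_l}|V_T^{l-1}+Z^{\mathcal S}_{u_l}). \tag{6}$$

*For $l\le T'q$, the subspace $V_T^l$ is almost contained in $V(q)$.* Fix $q$, and let $\nu(U)=\dim(U|V(q))$, which is submodular. At step $l$, put
$$\iota_t=\dim(Y_l|V(q))-\dim(Y_l|V(q)+V_t^{l-1}).$$
Then $\iota_t=0$ for $t\ge l$, and (3) gives $\nu(V_t^l)-\nu(V_t^{l-1})\le\iota_{t-1}-\iota_t$.

Replacing $Y_l$ by $Z_{u_l}^{\mathcal S}$ lowers $\iota_t$ by at most 1. Hence, comparing $V(q)$ with $V(q)+V_t^{l-1}$ in (5),
$$\mathbb E[\iota_t\mid\text{first }l-1\text{ pairs}]\le1+\nu(V_t^{l-1})/q .$$
Let $\Theta_l=\sum_{t\in\mathbb Z}(1+\eta)^t\nu(V_t^l)$. Then $\Theta_0\le2n/\eta$ and $\Theta_l-\Theta_{l-1}\le\eta\sum_{t<l}(1+\eta)^t\iota_t$. It follows that
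$$\mathbb E\Theta_l\le(1+\eta/q)\,\mathbb E\Theta_{l-1}+(1+\eta)^l .$$
For $l\le\min(g,T'q)$, this yields $\mathbb E\Theta_l\le e^{\eta T'}(2n/\eta+g2^g)$. Using $\ln(1+\eta)\ge\eta-\eta^2/2$, we conclude that
$$\mathbb E\,\nu(V_T^l)\le\Delta:=e^{-\eta^2T/2}\,(2n/\eta+g2^g). \tag{7}$$

*Combining the two estimates.* The pair $(u_l,j_l)$ is independent of $V_T^{l-1}$. By subadditivity and (7), every $q>(l-1)/T'$ satisfies
$$b\,\mathbb E\dim(E_{j_l}|V_T^{l-1}+Z^{\mathcal S}_{u_l})\ge\mathbb E\dim(E_{\mathcal B}|V_T^{l-1}+Z^{\mathcal S}_{u_l})\ge a(q)-\Delta .$$
Average over $q\in((l-1)/T',l/T']$ and sum over $l$. By (6) and Lemma 2,
$$b f(\mathcal S)\ge(1-\eta)\int_0^Qa(q)\,dq-(Q+1)\Delta-o(n).$$
Since $a\le n$, the total error is at most $n\big[\eta Q+2(Q+1)e^{-\eta^2T/2}/\eta\big]+o(n)$. The bracket can be made arbitrarily small by choosing first $\eta$ and then $T$. ∎

#### 4) Constructing the Potential

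View (5) as a function of $z=1/q$. It is concave and piecewise linear, with slopes in $[0,|\mathcal S|]$. It vanishes at $z=0$ and is constant for $z\ge1$. Wherever it is differentiable, its slope is $\dim V(q)$. Hence there is a measure $\pi_{\mathcal S}$ on $[0,1]$, of total mass $|\mathcal S|$, such that
$$\Gamma_{\mathcal S}(q)=\int\min(1/q,\zeta)\,d\pi_{\mathcal S}(\zeta),\qquad\dim(E_{\mathcal S}|V(q))=\pi_{\mathcal S}([0,1/q]), \tag{8}$$
where the second identity holds for all but finitely many $q$. Also $\int\zeta\,d\pi_{\mathcal F}=\Gamma_{\mathcal F}(1)\le M$.

For a fixed $Q\ge1/\mu$, define
$$\Phi(\mathcal S)=\int_0^Q\Gamma_{\mathcal S}(q)\,dq-(1+\ln Q)|\mathcal S|=\int\psi\,d\pi_{\mathcal S},$$
where $\psi(\zeta)=\ln\zeta$ for $\zeta\ge1/Q$, and $\psi(\zeta)=Q\zeta-1-\ln Q$ otherwise. Put $\ell_i=\frac m{ni}\,\mathbb E\,\Phi(\mathcal S_i)$ for $i\in[m]$, and $\ell_0=0$. Since $\psi$ is concave and increasing,
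$$\ell_m\le\psi(\mu)=\ln\mu. \tag{9}$$

**Lemma 4.** *If $c\ge1$ and $Q\ge c(1+\ln Q)$, then for every $i\in[m]$,*
$$(i-1+c)\ell_i-(i-1)\ell_{i-1}+r(i/m)\ge c-1-c\ln c-o(1). \tag{10}$$

*Proof.* Fix $\mathcal B\subseteq\mathcal S$ and let $v(q)=\dim(E_{\mathcal B}|V(q))$. Let $V'$ be the projection of $V(q)$ onto $E_{\mathcal S\setminus\mathcal B}$. Then $\dim V'=\dim V(q)-(b-v(q))$, and
$$\mathbb E_u\dim(Z_u^{\mathcal S\setminus\mathcal B}|V')=\mathbb E_u\dim(Z_u^{\mathcal S}|V(q)+E_{\mathcal B})=\mathbb E_u\dim(Z_u^{\mathcal S}|V(q))+a(q)-v(q).$$
Using $V'$ as a candidate in (5) gives
$$\Gamma_{\mathcal S}(q)-\Gamma_{\mathcal S\setminus\mathcal B}(q)\ge\frac{b-v(q)}q+v(q)-a(q).$$
Integrate over $(0,Q]$, recalling that $v(q)=b$ for $q\le1$. By Lemma 3,
$$\Phi(\mathcal S)-\Phi(\mathcal S\setminus\mathcal B)+bf(\mathcal S)\ge\int_1^Q(1-1/q)\,v(q)\,dq-o(n). \tag{11}$$

Now take $(\mathcal S,\mathcal B)=(\mathcal S_i,\mathcal B_i)$. The subspace $V(q)$ depends only on $\mathcal S_i$, and $v(q)$ is submodular in $\mathcal B$. By thinning, (2) and (8), the mean of the last integral given $\mathcal S_i$ is at least $\frac1i\int\chi\,d\pi_{\mathcal S_i}$, where
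$$\chi(\zeta)=\bar q-1-\ln\bar q,\qquad\bar q=\min(1/\zeta,Q).$$

We claim that
$$\chi\ge(1-c)\psi+c-1-c\ln c .$$
For $\zeta\ge1/Q$, the difference of the two sides is $c\,[\bar q/c-1-\ln(\bar q/c)]\ge0$. For $\zeta<1/Q$, the right side is at most $(c-1)(1+\ln Q)\le Q-1-\ln Q$. This proves the claim.

Taking expectations in (11) and using (4), we obtain
$$\frac nm\big[i\ell_i-(i-1)\ell_{i-1}+r(i/m)\big]\ge\frac nm\big[(1-c)\ell_i+c-1-c\ln c\big]-o(n),$$
which is (10). ∎

#### 5) Solving the Recursion

Define
$$\kappa(s)=\frac{e^{ys}-1}{ys},\qquad c(s)=1+\frac{s\kappa'(s)}{\kappa(s)}=\frac{ys}{1-e^{-ys}} .$$
The function $\kappa$ is smooth and increasing, and $c(1)=1/\mu$. Put $\kappa_i=\kappa(i/m)$ and $c_i=1+i(\kappa_{i+1}/\kappa_i-1)\ge1$. Take $Q$ large enough for Lemma 4 to apply to every $c_i$.

Multiply (10), with $c=c_i$, by $\kappa_i/m$ and sum over $i$. Since $\kappa_i(i-1+c_i)=i\kappa_{i+1}$, the terms in $\ell_i$ telescope to $\kappa_{m+1}\ell_m$. By (9),
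$$\frac1m\sum_{i=1}^m\kappa_i\,r(i/m)\ge A_m-o(1), \tag{12}$$
where
$$A_m=\frac1m\sum_{i=1}^m\kappa_i(c_i-1-c_i\ln c_i)-\kappa_{m+1}\ln\mu .$$

To evaluate $A_m$, note that $(s\kappa)'=\kappa c$ and $s(\ln c)'=ys-c+1$. Therefore
$$\kappa\,(c-1-c\ln c)=ys\kappa-(s\kappa\ln c)' .$$
As $m\to\infty$, we have $c_i-c(i/m)\to0$ uniformly in $i$. Hence $A_m\to y\int_0^1s\kappa(s)\,ds$.

On the left of (12), the function $\kappa r$ is nondecreasing and at most $\kappa(1)y$. The sum is therefore at most $\int_0^1\kappa r\,ds+\kappa(1)y/m$. Moreover, $\kappa$ increases while $r(s)/s$ does not. Chebyshev's integral inequality for the density $2s$ then gives
$$\int_0^1\kappa(s)\,r(s)\,ds\le J\int_0^1s\kappa(s)\,ds .$$
Pass to the limit along the sequence in (12), and then let $m\to\infty$. This gives $\liminf J\ge y$. Since $J\le\delta R$, Theorem 2 follows. ∎

### C. Proof of Theorem 3

Keep Steps 1 and 2, and take $g=\lceil1/\mu\rceil$. The caches of the chosen group are functions of $W_{\mathcal F}$. Whenever $d_{u_t}=j_t$ for all $t$, the chain rule and decodability give
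$$f_{\mathbf d}(\mathcal S)\ge\sum_{t=1}^gH\big(W_{j_t}\mid Z_{u_1},\dots,Z_{u_t},W_{j_1},\dots,W_{j_{t-1}},W_{\mathcal F\setminus\mathcal S}\big).$$
Let $h_t(\mathcal S)=\mathbb E\,H(W_{\mathcal S}\mid Z_{u_1},\dots,Z_{u_t},W_{\mathcal F\setminus\mathcal S})$. Apply Lemma 2, and use subadditivity over $j_t\in\mathcal B$. Conditioning on $t-1$ files lowers an entropy by at most $t-1$, so
$$bf(\mathcal S)\ge\sum_{t=1}^g\big[h_t(\mathcal S)-h_t(\mathcal S\setminus\mathcal B)\big]-o(n).$$
Sum this over the pairs $(\mathcal S_i,\mathcal B_i)$. By (4) and $h_t(\mathcal F)\ge(n-tM)_+$,
$$\frac1m\sum_{i=1}^mr(i/m)\ge\sum_{t\ge1}(1-t\mu)_+-o(1).$$
The left side is at most $J/2+y/m$, which proves the converse.

It remains to compare the two curves. The function $\underline y$ is the linear interpolation of the points $(1/(t+1),t)$ for $t\ge0$, so $\underline y\ge1/\mu-1$, whereas $y<1/\mu$. This gives the additive bound and the limit as $\mu\to0$. As $\mu\to1$, we have $y\sim2(1-\mu)=\underline y$.

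The function $y(\mu)$ is convex, being the inverse of the convex decreasing function $y\mapsto\int_0^1e^{-yz}dz$. So it suffices to bound the ratio at the corner points. There $y(1/2)<1.6$, and $y(1/(t+1))<t+1\le1.5\,t$ for $t\ge2$. ∎

### D. Proof of Theorem 4

Here the minimization is applied to the broadcasts instead of the caches. Fix $m$, and let the requests be independent and uniform. In this subsection, $o(1)$ refers to $G\to\infty$ with $N$, $n$ and $m$ fixed.

#### 1) Constructing Stable Minimizers

For $\mathcal A\subseteq[N]$ and $h\in[0:m]$, consider
$$\min_{V\supseteq E_{\mathcal A}}\Big\{\frac hm\dim V+\phi(V)\Big\},\qquad\phi(V)=\mathbb E\dim(X_{\mathbf d}|V). \tag{13}$$
Reveal the requests in $G$ rounds, with one user from every group in each round, and condition the expectation on the rounds revealed so far. Each minimum in (13) is then a supermartingale with values in $[0,N]$.

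Hence, for some round and some history before it, the expected decreases of all the minima in that round sum to $O(1/G)$. Fix this history, let $\phi$ be conditioned on it, and let $V_h^{\mathcal A}$ be the largest minimizer of (13). The round has $n^K$ equally likely outcomes, a number that does not depend on $G$. So, after *every* outcome, each $V_h^{\mathcal A}$ is still optimal up to $o(1)$.

The largest minimizers exist and are nested. To see this, let $V$ and $V'$ be minimizers for $(\mathcal A,h)$ and $(\mathcal A',h')$, where $\mathcal A\subseteq\mathcal A'$ and $h\ge h'$. By submodularity and the optimality of $V$,
$$\phi(V')-\phi(V+V')\ge\phi(V\cap V')-\phi(V)\ge\tfrac hm\dim(V|V').$$
Thus $V+V'$ is also a minimizer for $(\mathcal A',h')$. Consequently $V_h^{\mathcal A}$ increases with $\mathcal A$ and decreases with $h$. Also $V_0^{\mathcal A}=E_{[N]}$.

#### 2) Constructing the Memory Bound

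Let $Z$ be the cache of a user of the selected round, let $j$ be in its FDS, and put $Y=Z+E_j$. Condition on an outcome in which this user requests $j$, and let $\phi'$ be the resulting version of $\phi$. Dropping the superscript $\mathcal A$, write
$$w_h(Y)=\dim(Y|V_h)-\dim(Y|V_{h-1}),\qquad D_h=\phi'(V_h)-\phi'(V_h+Y).$$

The subspace $Y'=(V_h+Y)\cap V_{h-1}$ contains $V_h$, and $\dim(Y'|V_h)=w_h(Y)$. By (3) and the near-optimality of $V_h$,
$$D_h-D_{h-1}\le\phi'(V_h)-\phi'(Y')\le\tfrac hm\,w_h(Y)+o(1),\qquad D_0=0 .$$
On the other hand, decodability means $E_j\subseteq Z+X_{\mathbf d}$, so
$$D_h\ge\phi'(V_h+Z)-\phi'(V_h+Y)=\dim(Y|V_h)-\dim(Z|V_h).$$
Together these give
$$\dim(Z|V_h)\ge\sum_{h'=1}^{h}(1-h'/m)\,w_{h'}(Y)-o(1). \tag{14}$$

Define $P_l^{\mathcal A}(U)=\sum_{h=1}^m(1-h/m)^l\,w_h(U)$, with $0^0=1$. By summation by parts, this is a nonnegative combination of the numbers $\dim(U|V_h^{\mathcal A})$. Hence (14) and the inclusion $V_h^{\mathcal A}+E_j\subseteq V_h^{\mathcal A+j}$ give
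$$P_{l-1}^{\mathcal A}(Z)\ge P_l^{\mathcal A}(Z+E_j)-o(1)\ge P_l^{\mathcal A}(E_j)+P_l^{\mathcal A+j}(Z)-o(1).$$
Any $n$ distinct files $j_1,\dots,j_n$ form an FDS. Put $\mathcal A_l=\{j_1,\dots,j_{l-1}\}$, and iterate from $P_0^\emptyset(Z)\le M$. We obtain
$$M\ge\sum_{l=1}^nP_l^{\mathcal A_l}(E_{j_l})-o(1). \tag{15}$$

#### 3) Choosing the Files

By subadditivity, we can choose $j_l\notin\mathcal A_l$ successively so that
$$P_l^{\mathcal A_l}(E_{j_l})\ge P_l^{\mathcal A_l}(E_{[N]})/(N-l+1).$$
For $\mathcal A=\mathcal A_l$, set $V_{m+1}=E_{\mathcal A}$ and $w_h=\dim(V_{h-1}|V_h)$ for $h\in[m+1]$. These numbers sum to $N-l+1$. The optimality of $V_{h-1}$ gives $\frac{h-1}mw_h\le\phi(V_h)-\phi(V_{h-1})$, so $\sum_h\frac{h-1}mw_h\le R$.

Jensen's inequality for $z\mapsto(1-z)_+^l$ now turns (15) into
$$M\ge\sum_{l=1}^n\Big(1-\frac R{N-l+1}-\frac1m\Big)_+^l-o(1).$$
Let $G\to\infty$ and then $m\to\infty$. Comparing with (1) gives $\liminf R\ge(N-n+1)x$. ∎

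### E. A Detailed Example

Take the symmetric structure with $\alpha=2$ and $F=1$, and let $\mu=1/2$. The files are the edges of the complete graph on $K$ vertices, each FDS is a star, and $\delta=2/K$. The labels of Step 1 are uniform, and $\mathcal S(s)$ keeps each edge of the chosen star independently with probability $s$. Let $K,G\to\infty$.

The unselfish MAN scheme has $\delta R\to2$. Serving each group separately with the MAN scheme is selfish, and it also has $\delta R\to2$. In the scheme of Theorem 1, each transmission involves a single edge and can be used by the groups at both of its ends. Then $r(s)=nxs$ as $L\to\infty$, so both rearrangement steps, in Lemma 1 and in Step 5, hold with equality. The load satisfies $\delta R\to y(1/2)\approx1.594$, and by Theorem 2 no selfish linear placement does better.

None of the three conditions on $G$, $\alpha$ and $\theta$ can simply be dropped from Theorem 2. With $G=1$ in this example, uncoded caching and unicast give $\delta R=1$. With $\alpha=1$, or with $\alpha=K$ (so that $\theta=1$), the system consists of classical caching problems, and the MAN scheme gives $\delta R\to1$.

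Theorem 1 needs none of these conditions. In the model of [6], take $G=1$, $K=100$, $\alpha=40$ and $M=0.3N$. The converse of [6] shows that selfish uncoded placement requires $R>15.3$. The MAN load is $70/31\approx2.26$. The selfish scheme of Theorem 1 achieves $R<1.52$.

## IV. Conclusions

For regular FDS structures with $\alpha\ge2$, large groups and small overlaps, the optimal selfish load under linear placement is asymptotically $yN/n$, where $(1-e^{-y})/y=M/n$. This is below the MAN load, so the unbounded loss found in [6], [7] is a consequence of uncoded placement. For the worst FDS structure with $n\ll N$, linear schemes asymptotically lose nothing by being selfish.

Three cases remain open: the exact load for the one-user groups of [6], the exact load at a fixed overlap, and whether nonlinear placement can go below the curve $y(\mu)$.
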